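# Put the Layer Norm First: Sharp Extrapolation Bounds Without the Smallest Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziomek, Whittle and Osborne showed that one Layer Norm (LN) keeps the predictions of a trained, infinitely wide network bounded. For $N$ labels of unit size, their bound has order $N/\sqrt{\lambda_{\min}}$, where $\lambda_{\min}$ is the smallest eigenvalue of the Neural Tangent Kernel (NTK) Gram matrix. It therefore diverges when two training inputs approach each other. We remove $\lambda_{\min}$ for ReLU and leaky ReLU networks with at least two hidden layers. If the first hidden layer contains an LN, the expected prediction at every input is at most $C\sum_i|y_i|$ in absolute value, where $C$ depends on neither the training inputs nor their dimension. The resulting order $N$ is optimal in every dimension $d\ge2$. If LNs appear only in later layers, a bound independent of the training inputs still exists, but for $d\ge3$ its optimal order is exponential in $N$. For scalar inputs, a constant multiple of the largest label suffices wherever the LN is placed.

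## 1 Introduction

A deployed network will meet inputs unlike those it was trained on. We cannot expect it to be accurate on all of them, but we can ask that its outputs stay on a scale set by the training labels. Standard ReLU networks fail this test, since they extrapolate linearly [17].

Ziomek, Whittle and Osborne [19] used NTK theory [7, 10] to show that Layer Normalisation [1] changes this behaviour. For an infinitely wide network with at least one LN, trained on $N$ labels with $\max_i|y_i|=1$, their main theorem gives

$$\sup_x|\mathbb E f(x)|\le N\sqrt{C/\lambda_{\min}}. \tag{1}$$

The usual Cauchy–Schwarz argument in the reproducing kernel Hilbert space (RKHS) lowers this to $\sqrt{CN/\lambda_{\min}}$. Both bounds can be arbitrarily large already for $N=2$. A near-duplicate pair makes $\lambda_{\min}$ small, and so do two large inputs on the same ray. These bounds leave open whether an unlucky choice of training inputs can make the predictions explode despite the LN.

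We show that it cannot, and that the size of the worst prediction depends on where the LN is placed. Our results concern ReLU, Leaky ReLU and fixed-slope Parametric ReLU networks with at least two hidden layers.

- Theorem 1 shows that an LN in any hidden layer gives a bound independent of the training inputs.
- Theorem 2, our main result, shows that an LN in the first hidden layer gives the dimension-free bound $C\sum_i|y_i|$. This deletes $\lambda_{\min}$ from (1).
- Theorem 3 shows that the remaining factor $N$ is necessary when $d\ge2$.
- Theorem 4 shows that, for $d\ge3$, the worst case is exponential in $N$ if the first hidden layer has no LN, even when every other hidden layer has one.

Corollary 5 extends the upper bounds from the expected prediction to individual initialisations, and Proposition 6 shows that the assumptions on activation and depth cannot simply be dropped.

## 2 Preliminaries and Problem Setting

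The training data consist of distinct inputs $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ and labels $y\in\mathbb R^N$. The network is fully connected, with $L$ hidden layers and bias scale $\sigma_b>0$. In each hidden layer with index in $\mathcal I\subseteq\{1,\dots,L\}$, an LN acts between the linear map and the activation. It subtracts the mean of the coordinates and divides by their standard deviation.

As in [19], we study the infinite-width limit of gradient descent on the squared loss, run until convergence. The limiting network is [7, 10]

$$f(x)=f_0(x)+\sum_{i=1}^Nu_i(x)\big(y_i-f_0(x_i)\big),\qquad u(x)=\Theta(X,X)^{-1}\Theta(X,x). \tag{2}$$

Here $\Theta$ is the NTK and $f_0$ is the centred Gaussian process computed by the network at initialisation. Appendix A specifies both. The expected prediction is

$$\bar f(x)=\mathbb Ef(x)=\sum_iu_i(x)y_i,$$

and we call $u_i(x)$ the *weight* of $x_i$. The worst prediction obtainable from labels of unit size is

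$$\Lambda_N=\sup_{|X|\le N}\ \sup_{\|y\|_\infty\le1}\ \sup_{x\in\mathbb R^d}|\bar f(x)|=\sup_{|X|\le N}\ \sup_{x\in\mathbb R^d}\sum_i|u_i(x)|.$$

## 3 Theoretical Results

We make two assumptions, both about the architecture.

**Assumption 1.** The activation is $\phi(z)=\max(z,\alpha z)$ for a fixed $\alpha\in[0,1)$.

**Assumption 2.** There are $L\ge2$ hidden layers, and $\mathcal I\neq\emptyset$.

The Gram matrix is then always invertible (Lemma 7). Unless stated otherwise, positive constants $c,C$ depend only on $L,\alpha,\sigma_b$, while $c_d,C_d$ may also depend on $d$. Complete proofs are in the appendices.

### 3.1 Any Layer Norm gives a bound free of the training inputs

**Theorem 1.** *Under Assumptions 1 and 2, every training set satisfies*

$$\sup_{x\in\mathbb R^d}|\bar f(x)|\le C_d^{\,N}\,\|y\|_\infty .$$

*If $d=1$, then $\sup_x|\bar f(x)|\le C\|y\|_\infty$.*

*Proof sketch.* We replace each training point by its difference with the nearest earlier one. The kernel is Lipschitz, so a pair at distance $r$ produces a row of size $O(r)$ in the linear system. The kernel also has a cusp on the diagonal, so the pair contributes a factor of order at least $r$ to the determinant. The two effects cancel. In one dimension, the weights are jumps in a derivative whose total variation we can bound. See Appendix C.

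### 3.2 A Layer Norm in the first layer makes the bound linear

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $1\in\mathcal I$. Then $|u_i(x)|\le C$ for every dimension $d$, every training set, every $i$ and every $x\in\mathbb R^d$. Consequently,*

$$\sup_{x\in\mathbb R^d}|\bar f(x)|\le C\sum_{i=1}^N|y_i|\le CN\|y\|_\infty .$$

*Proof sketch.* The NTK is a dot-product kernel on a sphere. Its singular part is a combination of the distances $|s-s'|$ and $|s+s'|$. We place one training point at a pole and divide the interpolation equations by the distance to the polar axis. For the distance kernel, the resulting quadratic form has an explicit series with positive semidefinite terms. This form controls the weight at the pole and absorbs the smoother part of the NTK. A further kernel inequality handles the opposite pole, where there is no training point. See Appendix D.

Changing one label by $\Delta$ thus moves the whole prediction function by at most $C|\Delta|$, however ill-conditioned the Gram matrix is. Since $\lambda_{\min}\le C$, Theorem 2 implies (1) up to a constant. The RKHS bound can still be smaller on well-separated data, and one may take the minimum of the two. Over all datasets, however, the order $N$ cannot be improved.

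**Theorem 3.** *Under Assumptions 1 and 2, if $d\ge2$, then $\Lambda_N\ge cN$ for every placement of the LNs.*

*Proof sketch.* There is a set of at most three inputs to which arbitrarily many points of weight zero can be added. We give each of these points a very close neighbour. Every neighbour acquires a weight bounded away from zero. See Appendix E.

### 3.3 Later Layer Norms allow exponentially large predictions

**Theorem 4.** *Under Assumptions 1 and 2, suppose that $1\notin\mathcal I$ and $d\ge3$. For every test input $x$ there are $c_1,c_2>0$ with the following property. For each $N$, some training set of at most $N$ points, with one label equal to $1$ and all others equal to $0$, has*

$$|\bar f(x)|\ge c_1e^{c_2N}.$$

*Proof sketch.* Near a point $p$, the cusp of the NTK has the shape of a norm. Without an LN in the first layer, the biases make this norm non-Euclidean. Adding a training point very close to $p$ applies a projection to a vector whose first coordinate is the weight of $p$. A curvature computation shows that products of these projections can stay bounded only for a Euclidean norm. Irreducibility then forces exponential growth. See Appendix E.

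Together, Theorems 1–4 give the following orders for $\Lambda_N$.

| Position of LN | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| In the first hidden layer | constant | linear | linear |
| Only in later layers | constant | between linear and exponential | exponential |

The randomness of the initialisation adds only a term independent of the data.

**Corollary 5.** *Under Assumptions 1 and 2, fix any training set and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\sup_x|f(x)-\bar f(x)|\le C\big(\sqrt d+\sqrt{\log(1/\delta)}\big).$$

*If $1\in\mathcal I$, then on this event $\sup_x|f(x)|\le C\big(\|y\|_1+\sqrt d+\sqrt{\log(1/\delta)}\big)$.*

### 3.4 Are the assumptions necessary?

The bound (1) also covers smoother activations and networks with one hidden layer. No bound independent of the training inputs can hold in that generality.

**Proposition 6.** *Let $1\in\mathcal I$.*

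1. *If Assumption 1 is replaced by the condition that $\phi$ is non-constant with Lipschitz derivative, then $\Lambda_2=\infty$. This includes GELU and $\max(0,z)^2$.*
2. *If Assumption 1 holds, $L=1$ and $d\ge2$, then $\Lambda_4=\infty$.*

Corollary 5 and Proposition 6 are proved in Appendix F.

## 4 Related Work

The closest work is that of Ziomek et al. [19]. The setting, the boundedness of the NTK, and the reduction to a dot-product kernel when the LN comes first are theirs. Xu et al. [17] established linear extrapolation without normalisation. Lai et al. [9] showed that a wide two-layer ReLU network fitted to equally spaced scalar data is close to the piecewise linear interpolant. The scalar case of Theorem 1 is in the same spirit, but covers arbitrary inputs and deep normalised networks. Karhadkar et al. [8] bound $\lambda_{\min}$ in terms of the separation of the data. Chen and Xu [3] used singularity analysis to compare the NTK with the Laplace kernel, and Lemma 10 follows their method.

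In approximation theory, the $u_i$ are called Lagrange functions and $\sup_x\sum_i|u_i(x)|$ is the Lebesgue constant. For quasi-uniform points, De Marchi and Schaback [4] obtained bounded Lagrange functions and Lebesgue constants $O(\sqrt N)$, and Hangelbroek et al. [6] obtained bounded Lebesgue constants for certain kernels on manifolds. Theorem 2 needs no condition on the points. Colliding points are also studied for the magnitude of metric spaces. Pendyala [13] proves continuity of magnitude on finite subsets of finite-dimensional positive definite normed spaces, and Yoshinaga [18] treats the total weight of a collapsing cluster.

The idea of testing an equation against its solution divided by a distance comes from Mayboroda and Maz'ya [11, 12], who used it to bound derivatives of polyharmonic functions in arbitrary domains. Lemma 11 is a kernel counterpart of their weighted positivity. Working with kernels is what makes our constants dimension-free.

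## 5 Conclusions

For deep ReLU networks in the NTK limit, one LN bounds the predictions independently of the training inputs. With the LN in the first layer, each label has bounded influence in every dimension. With LNs only in later layers and $d\ge3$, one label can have exponentially large influence.

These are worst-case statements about the infinite-width model. The lower bounds use tightly clustered inputs, so they are compatible with the small effect of LN position in the toy and protein experiments of [19]. We have not determined the order of $\Lambda_N$ when $d=2$ and $1\notin\mathcal I$, nor the best dependence of the constants on depth.

---

## Appendix A. Parametrisation and Limiting Kernel

### A.1 The kernel

A linear layer with $n$ inputs computes $z\mapsto Wz/\sqrt n+\sigma_bb$, with independent standard Gaussian parameters. The activation is rescaled to have unit second moment under the standard Gaussian. Put $\beta=(1-\alpha)^2/(1+\alpha^2)\in(0,1]$. At correlation $\rho=\cos\theta$, the Gaussian product moments of the activation and of its derivative are

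$$\kappa(\rho)=\Big(1-\frac\beta2\Big)\rho+\frac\beta\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)=\cos\theta+\frac\beta\pi(\sin\theta-\theta\cos\theta),$$

$$\dot\kappa(\rho)=1-\frac\beta2+\frac\beta\pi\arcsin\rho=1-\frac{\beta\theta}\pi .$$

The function $\dot\kappa$ is the derivative of $\kappa$, and both have nonnegative Taylor coefficients. Those of $\kappa$ are positive in degree one and in every even degree.

A prime on a function of the input denotes evaluation at the second argument of a kernel. The variances before and after normalisation are

$$q_1=|x|^2/d+\sigma_b^2,\qquad \tilde q_h=\begin{cases}1,&h\in\mathcal I,\\ q_h,&h\notin\mathcal I,\end{cases}\qquad q_{h+1}=\tilde q_h+\sigma_b^2 .$$

We identify $x$ with the point $s=(x/\sqrt d,\sigma_b)/\sqrt{q_1}$ of the open upper hemisphere of $\mathbb S^d$, and write $\rho=\langle s,s'\rangle$. Define $\tau_h\in(0,\pi/2)$ by $\sin\tau_h=\sigma_b/\sqrt{q_{h+1}}$.

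In the infinite-width limit, an LN in layer $h$ divides both the forward and the backward signal by $\sqrt{q_h}$ [16, 19]. The standard recursions for the covariance and the NTK, divided by $\sqrt{q_hq_h'}$, therefore read $\rho_1=T_1=\rho$ and

$$\begin{aligned}\rho_{h+1}&=\cos\tau_h\cos\tau_h'\,\kappa(\rho_h)+\sin\tau_h\sin\tau_h',\\ T_{h+1}&=\rho_{h+1}+\cos\tau_h\cos\tau_h'\,\dot\kappa(\rho_h)\,T_h .\end{aligned}\tag{3}$$

For $h\ge\min\mathcal I$, both $q_{h+1}$ and $\tau_h$ are constant. For $h<\min\mathcal I$, we have $\sin\tau_h=s_{d+1}/\sqrt{1+hs_{d+1}^2}$, where $s_{d+1}$ is the last coordinate of $s$. Each $\tau_h$ thus extends smoothly to the closed hemisphere, with Lipschitz constant at most $C$ and with $\cos\tau_h\ge c$.

The covariance of $f_0$ is $\Sigma=q_{L+1}\rho_{L+1}$, and the NTK is $\Theta=q_{L+1}T_{L+1}$. Writing $\theta_h=\arccos\rho_h$, we obtain

$$\Theta=\sum_{h=1}^{L+1}g_hg_h'\cos\theta_h\prod_{l=h}^L\Big(1-\frac{\beta\theta_l}\pi\Big),\qquad g_h=\sqrt{q_{L+1}}\prod_{l=h}^L\cos\tau_l, \tag{4}$$

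$$1-\cos\theta_{h+1}=1-\cos(\tau_h-\tau_h')+\cos\tau_h\cos\tau_h'\,\big(1-\kappa(\cos\theta_h)\big). \tag{5}$$

### A.2 Notation

All measures are signed and finitely supported. We write $\mu_p$ for the mass at $p$, and $\mu(F)=\sum_p\mu_pF(p)$. For a kernel $K$, put

$$K\mu=\sum_p\mu_pK(\cdot,p),\qquad K(\nu,\mu)=\nu(K\mu).$$

The relation $K\preceq K_1$ means that $K_1-K$ is positive semidefinite (PSD). Products and powers of kernels are pointwise. By the Schur product theorem, inequalities between PSD kernels can be multiplied.

For a strictly positive definite $K$, a finite set $X$ and a test point $x$, define the *residual*

$$\mu_{X,x}=\delta_x-\sum_{p\in X}u^X_p(x)\delta_p,$$

with weights as in (2). It is the component of $\delta_x$ that is $K$-orthogonal to all measures on $X$. Hence, for $\mu=\mu_{X,x}$,

$$K\mu=0\text{ on }X,\qquad (K\mu)(x)=K(\mu,\mu)=\min_{\operatorname{supp}\nu\subseteq X}K(\delta_x-\nu,\delta_x-\nu). \tag{6}$$

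Define $b_0=1$ and $1-\sqrt{1-z}=\sum_{k\ge1}b_kz^k$. Then

$$b_1=\tfrac12,\qquad\sum_{k\ge1}b_k=1,\qquad b_k\asymp(k+1)^{-3/2},\qquad \tfrac14b_k\le b_{k+1}\le b_k .$$

Our reference kernel and norm on $\mathbb S^d$ are

$$B=\sum_{k\ge0}b_k\rho^k=2-\frac{|s-s'|}{\sqrt2},\qquad \|\mu\|^2=B(\mu,\mu)=\sum_{k\ge0}b_k|\mu(s^{\otimes k})|^2 .$$

The kernel $B$ is strictly positive definite, because polynomials interpolate arbitrary values on a finite set.

## Appendix B. Auxiliary Results

**Lemma 7.** *The kernel $\Theta$ is bounded by $C$ and is $C$-Lipschitz in each of $s,s'$. Moreover, $\Theta\succeq\Sigma$ and $\Theta\succeq c\,gg'B$, where $g=g_1\cos\tau_1\ge c$.*

*Proof.* Since $\kappa(\rho)\ge\rho$, induction in (5) gives $\theta_h\le C|s-s'|$. Each $\rho_h$ is PSD with unit diagonal, so $\theta_h$ is an angle between unit vectors and satisfies the triangle inequality. It is therefore Lipschitz in each argument, and (4) gives the first claim.

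All terms in (3) are PSD, so $\Theta\succeq\Sigma$. We also have

$$T_2\succeq\cos\tau_1\cos\tau_1'\,(\kappa(\rho)+\rho\dot\kappa(\rho)),\qquad \dot\kappa(\rho_2)\succeq\tfrac\beta\pi\rho_2\succeq c\cos\tau_1\cos\tau_1'\,(1+\rho),$$

and $\dot\kappa(\rho_l)\succeq\frac12$ for every $l$. As $L\ge2$, it follows that

$$\Theta\succeq c\,gg'(1+\rho)(1+\rho\arcsin\rho).$$

The $k$th Taylor coefficient of $(1+\rho)(1+\rho\arcsin\rho)$ is at least $cb_k$. ∎

**Lemma 8.** *The kernel $\Theta$ is smooth off the diagonal of $\mathbb R^d\times\mathbb R^d$. Near the diagonal,*

$$\Theta(p,p+z)=A(p,p+z)-\|z\|_p+R(p,z). \tag{7}$$

*Here $A$ is smooth and symmetric, while $R=O(|z|^2)$ and $\nabla_zR=O(|z|)$ locally uniformly in $p$. The norm $\|\cdot\|_p$ is a finite sum of inner-product norms that depend smoothly on $p$. If $1\notin\mathcal I$, $d\ge2$ and $p\ne0$, it is not itself an inner-product norm.*

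*Proof.* For distinct inputs, $\theta_1\in(0,\pi)$. For $h\ge2$, (5) gives $\theta_h>0$, and (3) gives $\rho_h\ge\beta-1>-1$. This proves smoothness off the diagonal.

Write $z=re$ with $r\ge0$ and $|e|=1$. We claim that $\theta_h(p,p+re)$ equals $r$ times a smooth positive function of $(p,r,e)$, up to and including $r=0$. For $h=1$, this holds because $x\mapsto s$ is an immersion. The function $(1-\kappa(\cos\theta))/\theta^2$ is smooth and positive on $[0,\pi]$, with value $\frac12$ at zero. The claim follows by induction from (5) and the identity $\theta=2\arcsin\sqrt{(1-\cos\theta)/2}$.

The same induction shows that the leading term of $\theta_h^2$ is a positive definite quadratic form $\mathfrak g_h(z)$, with

$$\mathfrak g_{h+1}(z)=\cos^2\tau_h(p)\,\mathfrak g_h(z)+\langle\nabla\tau_h(p),z\rangle^2 .$$

Substituting into (4) gives (7), with $A=\sum_hg_hg_h'$ and

$$\|z\|_p=\frac\beta\pi\sum_{l=1}^L\Big(\sum_{h\le l}g_h(p)^2\Big)\sqrt{\mathfrak g_l(z)} .$$

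The remainder is $r^2$ times a smooth function of $(p,r,e)$, which gives both estimates on $R$.

For the last claim, let $e_1=p/|p|$ and let $e_2\perp p$ be a unit vector. By reflection symmetry, these vectors are orthogonal for every $\mathfrak g_l$. Hence

$$\|t_1e_1+t_2e_2\|_p=\sum_l|(a_{l1}t_1,a_{l2}t_2)|$$

for some positive numbers $a_{l1},a_{l2}$. Since $\nabla\tau_1(p)$ is nonzero and radial, the vectors $(a_{11},a_{12})$ and $(a_{21},a_{22})$ are not parallel. The strict triangle inequality gives $\|e_1\pm e_2\|_p^2>\|e_1\|_p^2+\|e_2\|_p^2$. This violates the parallelogram law. ∎

**Lemma 9.** *Let $t_1,\dots,t_N\in\mathbb R$, and let $M$ be a positive definite $N\times N$ matrix with $|M_{jk}|\le C_0e^{-|t_j-t_k|}$ and $\det M\ge c_0^N$. Then*

$$e^{t_j-t_k}|(M^{-1})_{jk}|\le C_1^N,$$

*where $C_1$ depends only on $c_0,C_0$.*

*Proof.* Constants in this proof depend only on $c_0,C_0$. List in increasing order the intervals $I_1,I_2,\dots$ of the form $[m,m+1)$, $m\in\mathbb Z$, that contain some $t_j$. Let $n_i$ be the number of indices $j$ with $t_j\in I_i$. Extend $I_i$ by $n_i$ on each side, and call the union of the extended intervals $\mathcal E$. Its length is at most $3N$. Define

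$$w_j=\int_0^{t_j}\mathbf 1_{\mathbb R\setminus\mathcal E}(t)\,dt,\qquad \widetilde M_{jk}=e^{w_j-w_k}M_{jk}.$$

Group the indices by the connected components of $\mathcal E$. The diagonal blocks of $\widetilde M$ equal those of $M$. They are PSD, so their total trace norm is at most $C_0N$.

Suppose that $t_j\in I_i$ and $t_k\in I_l$ lie in different components. The part of $\mathcal E$ between them has length at least $\max(n_i+n_l,|i-l|-1)$. Therefore

$$|\widetilde M_{jk}|\le C_0e^{-(n_i+n_l)/2}\,e^{-(|i-l|-1)/2}.$$

There are $n_in_l$ such entries for each pair $(i,l)$, so the entries outside the diagonal blocks have absolute sum at most $CN$.

The singular values of $\widetilde M$ thus have sum at most $CN$ and product at least $c_0^N$. By the arithmetic–geometric mean inequality, the largest $N-1$ have product at most $C^N$. Hence $\|\widetilde M^{-1}\|_{\rm op}\le(C/c_0)^N$. The result follows from $t_j-t_k\le w_j-w_k+3N$. ∎

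## Appendix C. Proof of Theorem 1

### C.1 General dimension

We use Pitt's local nondeterminism theorem [14, Lemma 7.1]. If $W$ is the centred Gaussian field on $\mathbb R^{d+1}$ with covariance $\frac12(|s|+|s'|-|s-s'|)$, then

$$\operatorname{Var}\big(W(s)\mid W(s'):|s'-s|\ge r\big)\ge c_dr\qquad(0<r\le|s|).$$

Let $s_1,\dots,s_N$ be the training points on the sphere. Put $r_1=1$ and $\nu_1=\delta_{s_1}$. For $j\ge2$, let $s_{\pi(j)}$ be a nearest point to $s_j$ among $s_1,\dots,s_{j-1}$, and put

$$r_j=|s_j-s_{\pi(j)}|,\qquad\nu_j=\delta_{s_j}-\delta_{s_{\pi(j)}}.$$

On the sphere, $B$ dominates the covariance $1-|s-s'|/2$ of $W$. Apply Lemma 7 and Pitt's theorem with $r=r_j/2$. They show that the minimum in (6), for the test point $s_j$ and the set $\{s_1,\dots,s_{j-1}\}$, is at least $c_dr_j$. These minima are the successive Schur complements of the Gram matrix, so

$$\det\Theta(X,X)\ge c_d^N\prod_jr_j .$$

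Lemma 7 also gives $|\Theta(\nu_j,\delta_s)|\le Cr_j$ for all $s$ in the hemisphere. Thus $|\Theta(\nu_j,\nu_k)|\le C\min(r_j,r_k)$. The change of basis from $(\delta_{s_j})$ to $(\nu_j)$ is unitriangular, so Lemma 9 applies to

$$M_{jk}=\frac{\Theta(\nu_j,\nu_k)}{\sqrt{r_jr_k}},\qquad t_j=-\tfrac12\log r_j .$$

Write $\sum_iu_i(x)\delta_{s_i}=\sum_jv_j\nu_j$. The interpolation equations give

$$|v_j|=\Big|\sum_k\frac{(M^{-1})_{jk}}{\sqrt{r_jr_k}}\,\Theta(\nu_k,\delta_s)\Big|\le C\sum_ke^{t_j-t_k}|(M^{-1})_{jk}|\le C_d^N .$$

Finally, $\sum_i|u_i(x)|\le2\sum_j|v_j|$. Enlarging $C_d$ proves the bound. ∎

### C.2 Scalar inputs

Write $s=(\cos t,\sin t)$, so that $\theta_1=|t-t'|$. The induction in Lemma 8 shows that $\Theta$ is smooth on each of the closed triangles $0\le t\le t'\le\pi$ and $0\le t'\le t\le\pi$. By (4), $\partial_t\Theta$ jumps across the diagonal by an amount whose magnitude lies in $[c,C]$.

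We may assume $x\notin X$. Put $\mu=\mu_{X,x}$, $U=\Theta\mu$ and $F(t)=(g\mu)([0,t])$. Comparing Taylor coefficients gives

$$CB\succeq\tfrac\pi2+\arcsin\rho=\min(t,t')+\min(\pi-t,\pi-t').$$

Since $\Theta(\mu,\mu)\le\Theta(x,x)\le C$, Lemma 7 yields

$$\int_0^\pi\big[(F(\pi)-F(t))^2+F(t)^2\big]\,dt\le C.$$

Hence $|F(\pi)|+\int_0^\pi|F|\le C$.

Off the support of $\mu$, we have $U''(t)=\int\partial_t^2\Theta(t,t')\,g(t')^{-1}\,dF(t')$. Integrating by parts on both sides of $t$ gives

$$|U''(t)|\le C\Big(|F(t)|+|F(\pi)|+\int_0^\pi|F|\Big).$$

The same argument for the first derivative gives $|U'(0+)|+|U'(\pi-)|\le C$.

The training points cut $(0,\pi)$ into open intervals $I$. The variations of $U'$ on these intervals sum to at most $C$, including the single jump at the test point. On each inner interval, $U'$ has mean zero, because $U$ vanishes at both ends. On the two outer intervals we have the endpoint bounds. Therefore $\sum_I\sup_I|U'|\le C$.

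The jump of $U'$ at $x_i$ has magnitude at least $c|u_i(x)|$. Summing over $i$ gives $\sum_i|u_i(x)|\le C$. ∎

## Appendix D. Proof of Theorem 2

Here $1\in\mathcal I$, so every $\tau_h$ and $g_h$ is constant. Thus $\Theta$ is a function of $\rho$, and we regard it as a kernel on the whole sphere $\mathbb S^d$.

### D.1 The singular part of the NTK

Let $\mathcal A$ be the class of functions that are holomorphic on a neighbourhood of $\{|z|\le1\}\setminus\{\pm1\}$ and are given near $\pm1$ by convergent power series in $\sqrt{1\mp z}$. We use the following case of singularity analysis [5, Theorem VI.5]. If $F\in\mathcal A$ and the coefficients of $\sqrt{1\mp z}$ in its two expansions are $-A_\pm$, then

$$[z^k]F=\big(A_++(-1)^kA_-\big)b_k+O(k^{-5/2}). \tag{8}$$

**Lemma 10.** *We have $cB\preceq\Theta\preceq CB$, and*

$$\Theta(s,s')=-c_+|s-s'|-c_-|s+s'|+\sum_{k\ge0}r_k\rho^k,$$

*where $|c_-|<c_+$ and $|r_k|\le C(k+1)^{-5/2}$. None of these coefficients depends on $d$.*

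*Proof.* Regard $\rho_h$ as a function of $z=\rho$. For $h\ge2$, its Taylor coefficients are nonnegative and sum to one, and the first two are positive. Hence $|\rho_h(z)|<1$ on the closed unit disc except at $z=1$.

The functions $\kappa$ and $\dot\kappa$ belong to $\mathcal A$. The expansions of $\kappa$ have no term of first order in $\sqrt{1\mp z}$, because $\dot\kappa$ is bounded. The corresponding coefficients of $\dot\kappa$ are $\mp\sqrt2\beta/\pi$.

By induction, $\rho_h$ belongs to $\mathcal A$, has no term of first order in $\sqrt{1+z}$, and satisfies

$$1-\rho_h=m_h(1-z)\big(1+O(\sqrt{1-z})\big),\qquad m_h>0,\quad m_1=1 .$$

Indeed, this expansion makes $\sqrt{1-\rho_h}$ a convergent series in $\sqrt{1-z}$, which handles composition with $\kappa$ and $\dot\kappa$ near $1$. At all other points, for $h\ge2$, we are composing with functions that are holomorphic at $\rho_h(z)$.

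It follows from (4) that $\Theta\in\mathcal A$. At $-1$, only the factor $\dot\kappa(\rho_1)$ contributes a first-order square root. All the $\rho_h$ and $\dot\kappa(\rho_l)$ have modulus at most one there. Since $L\ge2$,

$$A_+=\frac{\sqrt2\beta}\pi\sum_{h=1}^Lg_h^2\sum_{l=h}^L\sqrt{m_l}\;>\;\frac{\sqrt2\beta}\pi g_1^2\;\ge\;|A_-| .$$

The decomposition now follows from (8), with $c_\pm=A_\pm/\sqrt2$. So does the upper bound $\Theta\preceq CB$. The proof of the lower bound in Lemma 7 applies on the whole sphere, with $g$ constant. ∎

### D.2 Positive kernels attached to a pair of poles

Fix $p\in\mathbb S^d$, and let $\varphi\in[0,\pi]$ be the angle between $s$ and $p$. Put

$$\zeta=\cos\varphi,\qquad\sigma=\sin\varphi,\qquad\chi_+=\cos\tfrac\varphi2=\tfrac12|s+p|,\qquad\chi_-=\sin\tfrac\varphi2=\tfrac12|s-p| .$$

Off the poles $\pm p$, write $s=\zeta p+\sigma\omega$, where $\omega\perp p$ is a unit vector. Define the kernels

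$$D=|s-s'|,\qquad S=2(\chi_+\chi_-'+\chi_-\chi_+'),\qquad E=\chi_+\chi_+'+\chi_-\chi_-',$$

$$G=S-D,\qquad H=\tfrac12\Big(\frac1\sigma+\frac1{\sigma'}\Big)G .$$

The kernel $G$ vanishes when either argument is a pole, and $H$ is defined off the poles. For a measure $\mu$, put

$$\Pi\mu=\mu-\mu(\chi_+)\delta_p-\mu(\chi_-)\delta_{-p}.$$

Direct substitution gives, for every measure $\nu$,

$$(\Pi\mu)(\chi_\pm)=0,\qquad -D(\Pi\mu,\nu)=G(\mu,\nu). \tag{9}$$

For a power series $\psi=\sum_ja_j\zeta^j$, put $[\psi]^2=\sum_ja_j^2/b_j$. Since $|\mu(\zeta^j)|\le|\mu(s^{\otimes j})|$, Cauchy–Schwarz gives

$$|\mu(\psi)|\le[\psi]\,\|\mu\| . \tag{10}$$

By (8), $[\psi]$ is finite for $\psi\in\mathcal A$. In particular, this holds for $\chi_\pm=\sqrt{(1\pm\zeta)/2}$, so $\|\Pi\mu\|\le C\|\mu\|$.

**Lemma 11.** *The following hold with absolute constants.*

1. *For every $\mu$, $\ \frac13\|\Pi\mu\|^2\le G(\mu,\mu)\le\sqrt2\,\|\Pi\mu\|^2$.*
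2. *Off the poles, $H\succeq c\,(1+\langle\omega,\omega'\rangle)B$.*
3. *Off the poles, $G^3\preceq96\,\sigma\sigma'G$.*

*Proof of 1.* Put $\eta=\Pi\mu$ and $Y=\sum_{k\ge1}b_k|\eta(s^{\otimes k})|^2$. By (9),

$$G(\mu,\mu)=-D(\eta,\eta)=\sqrt2\,(Y-\eta(1)^2),\qquad\|\eta\|^2=Y+\eta(1)^2 .$$

The measure $\eta$ annihilates $\chi_++\chi_-=\sqrt2\,(1-\sum_{j\ge1}b_{2j}\zeta^{2j})$. Therefore $\eta(1)^2\le Y\sum_{j\ge1}b_{2j}\le Y/2$, and the claim follows.

*Proof of 2.* Let $t=\frac12\log\tan(\varphi/2)$, so that $\chi_\pm=\sqrt{\sigma/2}\,e^{\mp t}$. The kernels

$$\gamma=\tfrac12(1+\langle\omega,\omega'\rangle),\qquad\xi=\operatorname{sech}(t-t')$$

are PSD, the second because $\operatorname{sech}$ has a positive Fourier transform. Elementary trigonometry gives

$$S=\frac{2\sqrt{\sigma\sigma'}}\xi,\qquad S^2-D^2=4\sigma\sigma'\gamma,\qquad\sigma+\sigma'=SE,\qquad\frac ES=\frac12\cdot\frac{1+\tanh t\tanh t'}{1-\tanh t\tanh t'} .$$

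Expanding the last expression as a geometric series shows that $E/S\succeq\frac12$. The first two identities give

$$G=S\big(1-\sqrt{1-\gamma\xi^2}\big)=2\sqrt{\sigma\sigma'}\sum_{m\ge1}b_m\gamma^m\xi^{2m-1}. \tag{11}$$

The third identity then yields a series of PSD kernels for $H$:

$$H=2E\sum_{m\ge1}b_m\gamma^m\xi^{2m-2}=\gamma\Big(E+2E\sum_{m\ge1}b_{m+1}\gamma^m\xi^{2m}\Big).$$

Using $b_{m+1}\ge b_m/4$, we obtain

$$H\succeq\gamma\Big(E+\frac12\,\frac ES\,G\Big)\succeq\gamma\Big(E+\frac G4\Big).$$

Finally, $\|\mu\|\le\|\Pi\mu\|+\sqrt2\,(|\mu(\chi_+)|+|\mu(\chi_-)|)$. By part 1, this gives $B\preceq C(E+G)$, which proves the claim.

*Proof of 3.* The function $F(z)=1-\sqrt{1-z}$ satisfies $F^3=4F-2z-zF$. Its cube has no constant or linear term. For $m\ge2$, the $m$th coefficient of $F^3$ is $4b_m-b_{m-1}\le3b_{m-1}$. Each kernel

$$S^3(\gamma\xi^2)^m=8(\sigma\sigma')^{3/2}\gamma^m\xi^{2m-3},\qquad m\ge2,$$

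is PSD. Hence

$$G^3\preceq3S^3\gamma\xi^2F(\gamma\xi^2)=12\,\sigma\sigma'\gamma G .$$

For $n\ge1$, the kernel $\partial_t\partial_{t'}\xi^n=n(n+1)\xi^{n+2}-n^2\xi^n$ is PSD. Thus $\xi^n\preceq2\xi^{n+2}$. Combining this with $b_m\le4b_{m+1}$ in (11) gives $\gamma G\preceq8G$. ∎

### D.3 A bound for the masses at the poles

**Lemma 12.** *Let $\mu$ be a measure on $\mathbb S^d$. Let $\nu$ be its restriction to the complement of the poles, and put $\eta=\Pi(\nu/\sigma)$. Then*

$$\mu_p^2+\mu_{-p}^2\le C\big(|\Theta(\eta,\mu)|+\Theta(\mu,\mu)\big).$$

*Proof.* Write $\mathcal H=H(\nu,\nu)$, and let $\check\nu$ be the image of $\nu$ under $s\mapsto-s$. By Lemma 10 and (9),

$$\Theta(\eta,\mu)=c_+G(\nu/\sigma,\nu)+c_-G(\nu/\sigma,\check\nu)+\sum_kr_k\big\langle\eta(s^{\otimes k}),\mu(s^{\otimes k})\big\rangle. \tag{12}$$

*The singular terms.* Symmetrising gives $G(\nu/\sigma,\nu)=\mathcal H$. We have $G(-s,-s')=G(s,s')$ and $\sigma(-s)=\sigma(s)$, so symmetrising also gives $G(\nu/\sigma,\check\nu)=H(\nu,\check\nu)$. Since $H$ is PSD and $H(\check\nu,\check\nu)=\mathcal H$, we have $|H(\nu,\check\nu)|\le\mathcal H$. The first two terms of (12) therefore sum to at least $(c_+-|c_-|)\mathcal H$.

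*The remainder.* We claim that

$$\sum_{k\ge0}(k+1)^{-7/2}|\eta(s^{\otimes k})|^2\le C\mathcal H. \tag{13}$$

Decompose $\eta(s^{\otimes k})=\nu(\Psi_k)+\nu(\psi_k)\,p^{\otimes k}$, where

$$\Psi_k=\frac{s^{\otimes k}-\zeta^kp^{\otimes k}}\sigma,\qquad\psi_k=\frac{\zeta^k-\chi_+-(-1)^k\chi_-}\sigma .$$

We have $\Psi_0=0$. For $k\ge1$, the relation $0\preceq\zeta\zeta'\preceq\rho$ gives

$$\langle\Psi_k,\Psi_k'\rangle=\frac{\rho^k-(\zeta\zeta')^k}{\sigma\sigma'}=\langle\omega,\omega'\rangle\sum_{j=0}^{k-1}\rho^j(\zeta\zeta')^{k-1-j}\preceq k\langle\omega,\omega'\rangle\rho^{k-1}.$$

Since $k(k+1)^{-7/2}\le Cb_{k-1}$, Lemma 11(2) bounds the contribution of the $\Psi_k$ to (13).

For the scalar terms, the identities $\sigma=(\chi_++\chi_-)^2-1$ and $\zeta=\chi_+^2-\chi_-^2$ give

$$\psi_0=-\frac1{1+\chi_++\chi_-},\qquad\psi_1=\frac{\chi_+-\chi_-}{1+\chi_++\chi_-}.$$

Both belong to $\mathcal A$, because the denominator has real part at least one. So $[\psi_0]$ and $[\psi_1]$ are finite.

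Write $(1-z)^{-1/2}=\sum_me_mz^m$, with $e_m=0$ for $m<0$. Then $e_m^2\le1/(m+1)$ for $m\ge0$, and $e_{m-1}-e_m=b_m$ for $m\ge1$. For $k=2l+i$ with $l\ge1$ and $i\in\{0,1\}$,

$$\psi_k-\psi_i=\frac{\zeta^i(\zeta^{2l}-1)}{\sqrt{1-\zeta^2}}=\sum_{m\ge0}(e_{m-l}-e_m)\zeta^{2m+i}.$$

The terms with $m\le2l$ contribute at most $Cl^{3/2}\log(l+2)$ to $[\psi_k-\psi_i]^2$. For $m>2l$, we have $|e_{m-l}-e_m|\le Clm^{-3/2}$, so these terms contribute at most $Cl^{3/2}$. Thus $[\psi_k]^2\le C(k+1)^2$. By (10) and Lemma 11(2),

$$\nu(\psi_k)^2\le C(k+1)^2\|\nu\|^2\le C(k+1)^2\mathcal H .$$

Summing proves (13).

*Conclusion.* By (13) and Cauchy–Schwarz, the last sum in (12) has magnitude at most $C\sqrt{\mathcal H}\,\|\mu\|$. Hence

$$(c_+-|c_-|)\mathcal H\le|\Theta(\eta,\mu)|+C\sqrt{\mathcal H}\,\|\mu\|,$$

which gives $\mathcal H\le C(|\Theta(\eta,\mu)|+\|\mu\|^2)$. The Gram matrix of $B$ at the two poles has smallest eigenvalue $\sqrt2$, so

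$$\mu_p^2+\mu_{-p}^2\le\|\mu-\nu\|^2\le2\|\mu\|^2+C\mathcal H .$$

Finally, $\|\mu\|^2\le C\,\Theta(\mu,\mu)$ by Lemma 10. ∎

### D.4 Bounding the weights

We prove that $|u_p^X(s)|\le C$ for every finite $X\subset\mathbb S^d$, every $p\in X$ and every $s\in\mathbb S^d$. This is trivial for $s\in X$. Otherwise, put $\mu=\mu_{X,s}$ and $V=\Theta(\mu,\mu)\le C$, and take $\nu,\eta$ as in Lemma 12.

**Step 1: both poles belong to $X$.** The measure $\eta$ is supported on $X\cup\{s\}$ and has mass $1/\sigma(s)$ at $s$. By (6), $\Theta(\eta,\mu)=V/\sigma(s)$. Comparing $\mu$ with $\delta_s-\delta_{\pm p}$ in (6) gives

$$V\le C\min(|s-p|,|s+p|)\le C\sigma(s).$$

Lemma 12 now shows that $|u_p^X(s)|+|u_{-p}^X(s)|\le C$.

**Step 2: $-p\notin X$ and $s=-p$.** In this case (6) gives

$$\Theta(\eta,\mu)=-V\,\nu(\chi_-/\sigma).$$

Let $\lambda$ be any measure on $X\setminus\{p\}$. Then $\Pi\lambda$ is the sum of $-\lambda(\chi_-)\delta_{-p}$ and a measure on $X$. By (6), Lemma 10 and Lemma 11(1),

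$$V\lambda(\chi_-)^2\le\Theta(\Pi\lambda,\Pi\lambda)\le C\,G(\lambda,\lambda).$$

In other words, $V\chi_-\chi_-'\preceq CG$ on $X\setminus\{p\}$. Cubing this inequality and applying Lemma 11(3) gives, on the same set,

$$V^3(\chi_-\chi_-')^3\preceq C\sigma\sigma'G .$$

Evaluate both sides on $\nu/\sigma$. Since $G(\nu,\nu)=G(\mu,\mu)\le C\|\mu\|^2\le CV$, we obtain

$$V\,|\nu(\chi_-^3/\sigma)|\le C .$$

Next, $\chi_-/\sigma=\chi_-^3/\sigma+\chi_+/2$, and (10) gives

$$|\nu(\chi_+)|=|\mu(\chi_+)-\mu_p|\le C+|\mu_p|.$$

Hence $|\Theta(\eta,\mu)|\le C(1+|\mu_p|)$. Lemma 12 yields $\mu_p^2\le C(1+|\mu_p|)$, so $|u_p^X(-p)|\le C$.

**Step 3: $-p\notin X$ and $s$ is arbitrary.** Put $X'=X\cup\{-p\}$. The function $u_p^X$ lies in the span of the kernel sections at $X$, so interpolation on $X'$ reproduces it:

$$u_p^X(s)=u_p^{X'}(s)+u_p^X(-p)\,u_{-p}^{X'}(s).$$

Steps 1 and 2 bound the right-hand side. No constant in this appendix depends on $d$, so Theorem 2 follows. ∎

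## Appendix E. Proofs of Theorems 3 and 4

### E.1 Adding a nearby training point

We work in the coordinates of $\mathbb R^d$. At a point $p$, let $J(z)=\nabla_z\|z\|_p$, let $\Omega$ be the unit sphere of $\|\cdot\|_p$, and let $\|\cdot\|_*$ be the dual norm. For $\omega\in\Omega$, the vector $J(\omega)$ is the unique functional of dual norm one with $\langle J(\omega),\omega\rangle=1$.

By Lemma 8, every function $U=\Theta\mu$ has expansions

$$\begin{aligned}U(p+z)&=U(p)+a\|z\|_p+\langle v,z\rangle+O(|z|^2),\\ \nabla U(p+z)&=aJ(z)+v+O(|z|),\end{aligned}\tag{14}$$

where $a=-\mu_p$. We call $j_p(\mu)=(a,v)$ the *jet* of $\mu$ at $p$. It is linear in $\mu$. If $\mu$ is a residual and $p$ is a training point different from the test point, then $a$ is the weight of $p$. For $\omega\in\Omega$, define the projection

$$P_\omega(a,v)=(a,v)-\tfrac12\big(a+\langle v,\omega\rangle\big)\,(1,J(\omega)).$$

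**Lemma 13.** *Let $p\in X$, $x\notin X$ and $j_p(\mu_{X,x})=(a,v)$. Add $p_\varepsilon=p+\varepsilon\omega$ to $X$, where $\omega\in\Omega$. As $\varepsilon\downarrow0$:*

- *the weight of $p_\varepsilon$ tends to $\frac12(a+\langle v,\omega\rangle)$;*
- *the jet of the new residual at $p$ tends to $P_\omega(a,v)$;*
- *its jets at the other points of $X$ tend to their previous values.*

*Proof.* Put $\lambda=\mu_{X,p_\varepsilon}$. By orthogonal projection, the new residual is $\mu_{X,x}-w\lambda$, where

$$w=\frac{(\Theta\mu_{X,x})(p_\varepsilon)}{\Theta(\lambda,\lambda)}$$

is the weight of $p_\varepsilon$. The set $X$ is fixed and $\Theta$ is Lipschitz. So $\lambda$ differs from $\delta_{p_\varepsilon}-\delta_p$ by a measure on $X$ with masses $O(\varepsilon)$. By (7), $\Theta(\lambda,\lambda)=2\varepsilon+O(\varepsilon^2)$. Together with (14), this gives the limit of $w$.

Again by (7),

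$$j_p(\delta_p)=(-1,\nabla_2A(p,p)),\qquad j_p(\delta_{p_\varepsilon})\to(0,\nabla_2A(p,p)+J(\omega)).$$

Thus $j_p(\lambda)\to(1,J(\omega))$. At the other points of $X$, the jet of $\lambda$ tends to zero by smoothness off the diagonal. ∎

Fix a test input $x$, and choose $p\notin\{0,x\}$ with $\langle p,x\rangle\ge0$. Then $\Theta(x,p)>0$ by (3), so $j_0=j_p(\mu_{\{p\},x})$ is nonzero. Applying Lemma 13 repeatedly gives the following fact.

> **(R)** Every vector $P_{\omega_n}\cdots P_{\omega_1}j_0$ is a limit of jets $j_p(\mu_{X,x})$ with $p\in X$, $x\notin X$ and $|X|=n+1$.

### E.2 Proof of Theorem 3

The embedding $x\mapsto\sqrt{d/2}\,(x,0)$ of $\mathbb R^2$ into $\mathbb R^d$ preserves the kernel, so it suffices to treat $d=2$.

We first find a jet with $\|v\|_*>|a|$. If the vector component of $j_0$ is zero, applying any $P_\omega$ makes it nonzero. Given a jet with $v\neq0$, choose $\omega$ such that $J(\omega)$ is not parallel to $v$. The image $(\tilde a,\tilde v)$ under $P_\omega$ satisfies $\tilde a=-\langle\tilde v,\omega\rangle$, and $\tilde v$ is not a multiple of $J(\omega)$. Hence $|\tilde a|<\|\tilde v\|_*$. By (R), some set $X$ of at most three points has a jet at $p$ satisfying this strict inequality.

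Let $U=\Theta\mu_{X,x}$. By (14), $U$ takes both signs on every sufficiently small circle around $p$, and $|\nabla U|\ge c$ on a punctured neighbourhood of $p$. For any $m$, we can therefore choose distinct zeros $p_1,\dots,p_m\notin X\cup\{x\}$ of $U$ in this neighbourhood.

Adding these zeros to $X$ leaves the residual unchanged. Its jet at $p_k$ is $(0,\nabla U(p_k))$. For $k=1,\dots,m$ in turn, add a point close to $p_k$ in the direction of $\nabla U(p_k)$. By Lemma 13, we can make the new point's weight at least $c$, while changing the jets at all existing points other than $p_k$ as little as we wish.

At the end, the $m$ new neighbours all have weight at least $c/2$, with $c$ independent of $m$. Thus $\Lambda_{2m+3}\ge cm/2$. Since $\Lambda_N$ is nondecreasing and at least one, the theorem follows. ∎

### E.3 Bounded products force a Euclidean norm

**Lemma 14.** *Let $d\ge3$. If the finite products of the matrices $P_\omega$, $\omega\in\Omega$, are uniformly bounded, then $\|\cdot\|_p$ is an inner-product norm.*

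*Proof.* Let $\mathsf H(\omega)$ be the Hessian of $\|\cdot\|_p$. The norm is a sum of inner-product norms, so $\mathsf H(\omega)$ is PSD with kernel exactly $\mathbb R\omega$. A vector $Y$ is tangent to $\Omega$ at $\omega$ precisely when $\langle J(\omega),Y\rangle=0$.

*An invariant field of inner products.* Applying $P_{\tilde\omega}$ to $(-\langle v,\omega\rangle,v)$ gives $(-\langle\tilde v,\tilde\omega\rangle,\tilde v)$, where

$$\tilde v=v-\tfrac12\langle v,\tilde\omega-\omega\rangle J(\tilde\omega).$$

Along finer and finer partitions of a piecewise smooth path in $\Omega$, these Euler steps converge to the solution of $\dot v=-\frac12\langle v,\dot\omega\rangle J(\omega)$. The solution operators are therefore bounded uniformly over all paths. So are their inverses, which correspond to the reversed paths. The same then holds for the dual equation

$$\dot z=\tfrac12\langle J(\omega),z\rangle\,\dot\omega. \tag{15}$$

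The solution operators of (15) around loops at a fixed base point form a bounded group. Averaging over its compact closure gives an invariant inner product. Transporting that inner product along paths gives a well-defined smooth field $Q(\omega)$ of positive definite matrices, such that $z^\top Qz$ is constant along solutions of (15). For every tangent vector $Y$, this means

$$\partial_YQ=-\tfrac12\big(J(QY)^\top+(QY)J^\top\big). \tag{16}$$

*Curvature.* Take local coordinates on $\Omega$, and put $Y_i=\partial_i\omega$ and $M_i=\frac12Y_iJ^\top$. Then $\partial_iQ=-M_i^\top Q-QM_i$ and $M_iM_j=0$. Equality of the mixed derivatives of $Q$ gives

$$QR+R^\top Q=0,\qquad R=\partial_iM_j-\partial_jM_i=\tfrac12\big(Y_j(\mathsf HY_i)^\top-Y_i(\mathsf HY_j)^\top\big).$$

We have $R\omega=0$, so $\omega^\top QR=0$. For $i\ne j$, the vectors $\mathsf HY_i$ and $\mathsf HY_j$ are independent, so the range of $R$ is the span of $Y_i$ and $Y_j$. Since $d\ge3$, every index $i$ has a partner $j\ne i$. Hence $Q\omega$ annihilates the tangent space, which means

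$$Q\omega=(\omega^\top Q\omega)\,J.$$

By (16), $\partial_Y(\omega^\top Q\omega)=Y^\top Q\omega=0$. After rescaling $Q$ by a constant, we therefore have $Q\omega=J$ on all of $\Omega$.

*Rigidity.* Differentiating $Q\omega=J$ and using (16) gives $QY=2\mathsf HY$ for tangent $Y$. Also $\partial_YJ=\mathsf HY$. Substituting these into (16) shows that

$$\partial_Y(Q+JJ^\top)=0.$$

So $\Gamma=\frac12(Q+JJ^\top)$ is a constant positive definite matrix. It satisfies $\omega^\top\Gamma\omega=1$ on $\Omega$, and hence $\|z\|_p^2=z^\top\Gamma z$. ∎

### E.4 Proof of Theorem 4

For a compact set of real matrices, let $m_n$ be the largest operator norm of a product of $n$ of them. Its joint spectral radius is $\varrho=\inf_nm_n^{1/n}$. We use Barabanov's theorem [2, 15]. If the matrices have no common invariant subspace other than $\{0\}$ and the whole space, then there is a vector norm in which each of them has operator norm at most $\varrho$.

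The family $\{P_\omega\}$ satisfies this hypothesis. Suppose that an invariant subspace contains $(a,v)\ne0$. By strict convexity of the norm, $a+\langle v,\omega\rangle\ne0$ on a dense subset of $\Omega$. The subspace contains $(1,J(\omega))$ for these $\omega$, and hence for all $\omega$. These vectors span $\mathbb R^{1+d}$, since $J$ is odd and its values span $\mathbb R^d$.

By Lemmas 8 and 14, products of the $P_\omega$ are unbounded. Barabanov's theorem therefore forces $\varrho>1$. For every $n$, some product of length $n$ has operator norm at least $\varrho^n$.

By irreducibility, the images of $j_0$ under products of length at most some fixed $n_0$ contain a basis. Consequently, some product of length at most $n+n_0$ maps $j_0$ to a vector $(a,v)$ with

$$|a|+\|v\|_*\ge c_0\varrho^n,$$

where $c_0>0$ does not depend on $n$. One more projection has first coordinate $\frac12(a-\langle v,\omega\rangle)$. For a suitable $\omega$, its magnitude is $\frac12(|a|+\|v\|_*)$.

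By (R), there is a set of at most $n+n_0+2$ points in which the weight of $p$ has magnitude at least $c_0\varrho^n/4$. Give $p$ the label $1$ and all other points the label $0$. This proves the theorem for large $N$, with $c_2=\log\varrho$. For the remaining $N$, take $X=\{p\}$ and decrease $c_1$. ∎

## Appendix F. Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5.* By (2), $Z(x)=f(x)-\bar f(x)=\mu_{X,x}(f_0)$ is a centred Gaussian process. We have $\Sigma\preceq\Theta$, and taking residuals is a $\Theta$-orthogonal projection. Lemma 7 therefore gives

$$\mathbb EZ(x)^2\le C,\qquad\mathbb E\big(Z(x)-Z(x')\big)^2\le\Theta(\delta_x-\delta_{x'},\delta_x-\delta_{x'})\le C|s-s'| .$$

In the canonical metric of $Z$, the input space has diameter at most $C$ and covering numbers at most $(C/\varepsilon)^{2(d+1)}$. Dudley's entropy bound gives $\mathbb E\sup_x|Z(x)|\le C\sqrt d$. The Borell–TIS inequality then gives the stated tail bound. The last claim follows from Theorem 2. ∎

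*Proof of Proposition 6.* (1) With an LN in the first layer, all subsequent variances are constant. The NTK is then $k(\rho)$ for a non-constant power series $k$ with nonnegative coefficients.

Consider two centred Gaussians with a common fixed variance and correlation $\rho$. Because $\dot\phi$ is Lipschitz, the mean squared differences of $\phi$ and of $\dot\phi$ at these Gaussians are both $O(1-\rho)$. Induction over the layers gives $k(1)-k(\rho)=O(1-\rho)$.

Take two training points $s_1,s_2$ at angle $\varepsilon$, with labels $1$ and $-1$. Then

$$\bar f(s)=\frac{k(\langle s,s_1\rangle)-k(\langle s,s_2\rangle)}{k(1)-k(\cos\varepsilon)} .$$

Place $s$ on the same great circle, at a fixed acute angle from $s_1$. The derivative of $k$ is positive on $(0,1)$, so the numerator has magnitude of order $\varepsilon$. The denominator is $O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives $\Lambda_2=\infty$.

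(2) For $L=1$, we have $\Theta=\kappa(\rho)+\rho\dot\kappa(\rho)+\sigma_b^2$, whose odd part is $(2-\beta)\rho$. Take linearly independent unit vectors $e_1,e_2$ on the equator. Label $\pm e_1$ by $\pm1$ and $\pm e_2$ by $\mp1$.

The Gram matrix splits into an even and an odd $2\times2$ block, both invertible. The labels are odd, so the interpolant is a linear function $\langle w,s\rangle$ with $w$ in the span of $e_1,e_2$. Since $\langle w,e_1-e_2\rangle=2$, its value at the equatorial point $w/|w|$ is at least $2/|e_1-e_2|$.

All five points are limits of points in the open hemisphere, and the prediction is continuous wherever the Gram matrix is invertible. Thus $\Lambda_4\ge2/|e_1-e_2|$. Letting $e_2\to e_1$ completes the proof. ∎
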